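# Can Pre-testing Be Worse than Both Ignoring a Diagnostic and Adjusting for It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher who holds a diagnostic, such as a pre-trend or a covariate imbalance, can ignore it, regress it out of the estimator, or use it as a pre-test. I show that with an $F$ pre-test, the third option is never strictly the worst. Under any local misspecification and in any dimension, coverage conditional on passing is at least the smaller of the unadjusted and adjusted coverage rates. Hence pre-testing weakly improves coverage at every magnitude of a violation if and only if adjusting does. For a scalar parameter, I also find exactly the biases under which pre-testing is harmless at all significance levels. Among bounded symmetric convex pre-tests, only the $F$-test satisfies the bound.

## 1 Introduction

An estimator $\widehat\beta$ often comes with a diagnostic $\widehat\theta$, which should be close to zero if the design is valid. De Chaisemartin and D'Haultfœuille (2024), hereafter CD, study the usual confidence region around $\widehat\beta$ when it is reported only if a test based on $\widehat\theta$ is passed. They prove that under correct specification, its conditional coverage (CC) is at least its unconditional coverage (UC).

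Less is known under misspecification. CD obtain $\mathrm{CC}\ge\mathrm{UC}$ in an unspecified neighborhood of the null (their Theorem 3). They also obtain it for a scalar parameter whose bias satisfies one exact linear restriction (their Theorem 4). Elsewhere they rely on numerical evidence, and CC can be far below UC.

This paper brings a third procedure into the comparison. The researcher could subtract from $\widehat\beta$ its regression on $\widehat\theta$, and report the usual confidence region around the result. Call the coverage of that region the *adjusted coverage* (AC). Adjusting removes the part of $\widehat\beta$ that $\widehat\theta$ explains, while pre-testing keeps the samples where that part is small. Can pre-testing do damage that neither ignoring nor adjusting would do?

#### A bound under any alternative

With an $F$ pre-test, it cannot. Whatever the biases, correlations, dimensions and significance levels,
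$$\mathrm{CC}\ \ge\ \min(\mathrm{UC},\mathrm{AC}).\tag{1}$$
It follows that along any direction of misspecification, $\mathrm{CC}\ge\mathrm{UC}$ at all magnitudes if and only if $\mathrm{AC}\ge\mathrm{UC}$. CD's linear restriction is the special case where the adjusted estimator is unbiased. The criterion also settles a conjecture in their appendix on omitted-variable bias: it holds exactly when the squared correlation between $\widehat\beta$ and $\widehat\theta$ is at most $3/4$.

#### Exact conditions

When adjusting lowers coverage, pre-testing may still raise it if the violation is small. For a scalar parameter, I determine how small. Let $\lambda$ and $\lambda_a$ be the squared standardized biases of the unadjusted and adjusted estimators, and let $\rho^2$ be the share of the variance of $\widehat\beta$ explained by $\widehat\theta$. Then $\mathrm{CC}\ge\mathrm{UC}$ at all levels if and only if
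$$\lambda_a\le\lambda+\log\frac1{1-\rho^2}.\tag{2}$$
I also show that (1) characterizes the $F$-test. With a sup-$t$ pre-test, CC can be arbitrarily close to zero while UC and AC both equal 95%.

#### Related literature and outline of the paper

Roth (2022) documents distortions caused by pre-trend tests. The adjusted estimator is classical. Roth (2018) considers it for pre-trends, and Sarfati and Vilfort (2026) recommend it for general diagnostics, partly because it is asymptotically independent of them. Here it is used to bound the conditional coverage of the *unadjusted* region.

Mathematically, (1) is a correlation inequality for two noncentral chi-squared variables. The Gaussian correlation inequality of Royen (2014), and its extension by Nakamura and Tsuji (2025), require centering and so do not apply. Das Gupta (1976), building on Das Gupta et al. (1972), allows nonzero means under conditions on the mean and the covariance. In contrast, (1) places no condition on the mean, and (2) is necessary as well as sufficient. When $\widehat\beta$ and $\widehat\theta$ are both scalar, the sufficiency of $\lambda_a\le\lambda$ may be contained in that older literature, which I could not check in full. I claim no priority for that special case, which (2) strictly improves.

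The proof of (1) borrows Royen's (2014) idea of differentiating a Laplace transform along an interpolation and recognizing a positive measure. The transforms involved are standard (see Royen, 2016). The new ingredient is the identity (8) below, which handles the means.

Section 2 presents the bound and its applications. Section 3 gives the exact conditions, and Section 4 concludes. Proofs are in the appendix.

## 2 A bound under any alternative

### 2.1 Set-up

The target is $\beta_{0n}\in\mathbb R^p$ and the diagnostic is $\widehat\theta\in\mathbb R^q$. I use CD's framework of local alternatives, with a nonsingular limit.

**Assumption 1.** *For some positive definite $\widehat\Sigma_\beta$ and $\widehat\Sigma_\theta$,*
$$\Big(\widehat\Sigma_\beta^{-1/2}(\widehat\beta-\beta_{0n}),\ \widehat\Sigma_\theta^{-1/2}\widehat\theta\Big)\stackrel{d}{\longrightarrow}(Z_1,Z_2)\sim\mathcal N(\mu,\Sigma),\qquad \mu=\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix},\quad \Sigma=\begin{pmatrix}I_p&\Sigma_{12}\\ \Sigma_{12}'&I_q\end{pmatrix},$$
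*where $\Sigma$ is positive definite.*

Fix critical values $x,y>0$. The confidence region is $\{b:\|\widehat\Sigma_\beta^{-1/2}(\widehat\beta-b)\|^2\le x\}$, and the $F$ pre-test is passed when $\|\widehat\Sigma_\theta^{-1/2}\widehat\theta\|^2\le y$. Given a consistent estimator $\widehat\Sigma_{12}$, the adjusted estimator is
$$\widehat\beta_a:=\widehat\beta-\widehat\Sigma_\beta^{1/2}\widehat\Sigma_{12}\widehat\Sigma_\theta^{-1/2}\widehat\theta .$$
Its confidence region uses its own variance and the same critical value $x$. Let $W_j:=\|Z_j\|^2$ and
$$\lambda:=\|\mu_1\|^2,\qquad \lambda_a:=(\mu_1-\Sigma_{12}\mu_2)'(I_p-\Sigma_{12}\Sigma_{12}')^{-1}(\mu_1-\Sigma_{12}\mu_2).$$
By the portmanteau lemma, the three limiting coverage rates are
$$\mathrm{UC}=P(\chi^2_p(\lambda)\le x),\qquad \mathrm{AC}=P(\chi^2_p(\lambda_a)\le x),\qquad \mathrm{CC}=P(W_1\le x\mid W_2\le y).$$
Thus $\mathrm{AC}\ge\mathrm{UC}$ if and only if $\lambda_a\le\lambda$. Partitioned inversion gives
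$$\mu'\Sigma^{-1}\mu=\|\mu_2\|^2+\lambda_a.\tag{3}$$

### 2.2 Main results

**Theorem 1.** *Under Assumption 1, $\mathrm{CC}\ge\min(\mathrm{UC},\mathrm{AC})$ for all $x,y>0$.*

The proof compares $(W_1,W_2)$ with an independent pair of chi-squared variables, with noncentralities $\max(\lambda,\lambda_a)$ and $\|\mu_2\|^2$. The difference between the two distribution functions turns out to have the Laplace transform of a positive measure.

No better bound depends only on $(p,x,\lambda,\lambda_a)$. Indeed, $\mathrm{CC}\to\mathrm{UC}$ as $y\to\infty$. Also, $Z_1$ given $Z_2$ is $\mathcal N(\mu_1-\Sigma_{12}\mu_2+\Sigma_{12}Z_2,\ I_p-\Sigma_{12}\Sigma_{12}')$. So $\mathrm{CC}\to\mathrm{AC}$ if $y$ is fixed, $\Sigma_{12}\to0$, and $\mu_2$ varies to keep $\lambda_a$ constant.

**Corollary 1.** *Suppose Assumption 1 holds. Fix $x,y>0$, and let $\mathrm{CC}_M$ and $\mathrm{UC}_M$ be the coverage rates when $\mu$ is replaced by $M\mu$.*

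1. *If $\lambda_a\le\lambda$, then $\mathrm{CC}_M\ge\mathrm{UC}_M$ for all $M\ge0$.*
2. *If $\lambda_a>\lambda$, then $\log(\mathrm{CC}_M/\mathrm{UC}_M)=-M^2(\lambda_a-\lambda)/2+O(M)\to-\infty$ as $M\to\infty$.*

CD's Theorem 4 assumes $p=1$ and $\mu_1=\Sigma_{12}\mu_2$, that is, $\lambda_a=0$. Corollary 1 allows any $p$, and replaces this subspace of biases by the largest cone on which the conclusion holds. That cone has nonempty interior.

**Example: balancing tests.** Let $p=1$, $\rho=\|\Sigma_{12}\|$ and $\mu_1=(1+R)\Sigma_{12}\mu_2$, with $\Sigma_{12}\mu_2\ne0$. In CD's Appendix A, $R$ is the ratio of the omitted-variable bias to the bias from the tested covariates. By Corollary 1, for any number of covariates, pre-testing is harmless at all magnitudes if and only if
$$|R|\le\sqrt{1-\rho^2}\,|1+R|.\tag{4}$$

For $q=1$ and 5% levels, CD find numerically that $\mathrm{CC}\ge\mathrm{UC}$ when $R\in[0,1]$ and $|\mu_2|\le3.9$. They conjecture in a footnote that the restriction on $\mu_2$ is unnecessary. By (4), this is true if $\rho^2\le3/4$ and false otherwise.

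Their numerical range in fact ends almost where the result fails. Take $R=1$ and let $\Sigma_{12}\to1$, so that $Z_1-Z_2\to\mu_2$. If $\mu_2>2\times1.96=3.92$, covering and passing become incompatible. Then $\mathrm{CC}\to0$, while UC has a positive, though tiny, limit.

**Example: GMM.** Let $\widehat\beta$ be a GMM estimator of the model's parameters with any weighting matrix, and let the pre-test be the $J$-test. Then $\widehat\beta_a$ is first-order equivalent to efficient GMM. So coverage after passing the $J$-test is at least the smaller of the unconditional coverage rates of $\widehat\beta$ and of efficient GMM.

## 3 Exact conditions

### 3.1 The biases under which pre-testing is harmless

The next result applies whenever the parameter or the diagnostic is scalar and the two are correlated.

**Theorem 2.** *Suppose Assumption 1 holds and $\Sigma_{12}$ has rank one, with nonzero singular value $\rho$. Then $\mathrm{CC}\ge\mathrm{UC}$ for all $x,y>0$ if and only if*
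$$\lambda_a\le\lambda+\log\frac1{1-\rho^2}.$$

The condition says that, at the origin, the density of $(Z_1,Z_2)$ is at least the product of the marginal densities. So the inequality for vanishing critical values implies it for all critical values. In particular, the theorem characterizes the bivariate normal vectors, with arbitrary means, whose absolute values are positively quadrant dependent (Lehmann, 1966).

Most configurations of biases are handled by Theorem 1 or by counting sign changes. The remaining one has biases whose signs conflict with the sign of the correlation. There I show that the first-order conditions for a negative minimum cannot hold.

**Example: difference-in-differences.** With differential linear trends, CD consider $p=q=1$, $\Sigma_{12}=\rho>0$ and $\mu_1=-\mu_2$. Then $\lambda_a-\lambda=2\rho\mu_2^2/(1-\rho)$, so pre-testing is harmless at all levels exactly when
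$$\mu_2^2\le\frac{1-\rho}{2\rho}\log\frac1{1-\rho^2}.$$
The thresholds for $|\mu_2|$ are about $0.38$ when $\rho=0.5$ and $0.30$ when $\rho=0.9$. CD's numerical thresholds, which concern 5% levels only, are $0.51$ and $0.63$.

**Counterexample: rank two.** At higher rank, the density condition is no longer sufficient. Take $\Sigma_{12}=\mathrm{diag}(\rho,1/2)$ and $\mu_1=-\mu_2=(0,2)'$. For $\rho$ near one,
$$\lambda_a-\lambda=8\le-\log\det(I_2-\Sigma_{12}\Sigma_{12}').$$
Yet $\mathrm{Cov}(W_1,W_2)=2\rho^2-15/2<0$, which rules out positive quadrant dependence.

### 3.2 The choice of pre-test

CD ask how the specification test should be chosen. Requiring (1) gives one answer. For an acceptance region $\mathcal A\subset\mathbb R^q$, let $\mathrm{CC}_{\mathcal A}:=P(W_1\le x\mid Z_2\in\mathcal A)$.

**Theorem 3.** *Let $\mathcal A$ be compact, convex and symmetric about the origin, with nonempty interior. Then $\mathrm{CC}_{\mathcal A}\ge\min(\mathrm{UC},\mathrm{AC})$ for all $(p,\mu,\Sigma_{12},x)$ if and only if $\mathcal A$ is a Euclidean ball.*

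*If $\mathcal A$ is not a ball, there is an $x>0$ such that $\mathrm{CC}_{\mathcal A}$ has infimum zero over the designs with $p=1$ and $\lambda=\lambda_a=0$.*

Under a large violation, the samples that pass concentrate at the point of $\mathcal A$ lying furthest in the direction of $\mu_2$. Unless $\mathcal A$ is a ball, that point can have a component orthogonal to $\mu_2$. Conditioning then creates bias where there was none.

**Example: sup-$t$ test.** With two independent diagnostics and a 5% level, $\mathcal A=[-c,c]^2$ with $c\approx2.24$. Take $\mu_2$ proportional to $(\cos\epsilon,\sin\epsilon)$ for a small $\epsilon>0$. The furthest point is $(c,c)$, and its orthogonal component has length $c(\cos\epsilon-\sin\epsilon)>1.96$. The proof of Theorem 3 then applies to the usual 95% interval.

## 4 Concluding remarks

An $F$ pre-test can lower coverage only if adjusting for the diagnostic would lower it at least as much. A researcher who believes that adjusting would reduce the bias, measured in standard errors, therefore need not fear that conditioning on the test worsens coverage. This is often plausible for covariate imbalances. It fails for monotone differential trends in the design above, which explains the contrast that CD observe between the two settings.

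There are three limitations. First, the bound depends on unknown biases and can be loose in a given design. Second, the negative results in Corollary 1 and Theorem 3 use violations under which the pre-test is rarely passed. Third, I have no exact analogue of Theorem 2 when $\Sigma_{12}$ has rank two or more.

## References

Das Gupta, S. (1976). On a probability inequality for multivariate normal distribution. *Aplikace Matematiky* 21, 1–4.

Das Gupta, S., M. L. Eaton, I. Olkin, M. Perlman, L. J. Savage and M. Sobel (1972). Inequalities on the probability content of convex regions for elliptically contoured distributions. *Proc. Sixth Berkeley Symposium* II, 241–265.

de Chaisemartin, C. and X. D'Haultfœuille (2024). Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? arXiv:2407.03725, revised version.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

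Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics* 37, 1137–1153.

Nakamura, S. and H. Tsuji (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Roth, J. (2018). Should we adjust for the test for pre-trends in difference-in-difference designs? Preprint.

Roth, J. (2022). Pretest with caution: event-study estimates after testing for parallel trends. *American Economic Review: Insights* 4, 305–322.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.

Royen, T. (2016). Non-central multivariate chi-square and gamma distributions. arXiv:1604.06906.

Sarfati, R. and V. Vilfort (2026). Integrating diagnostic checks into estimation. arXiv:2604.16690.

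## Appendix A: Proofs

### A.1 Canonical coordinates

Let $\rho_1,\dots,\rho_m\in(0,1)$ be the nonzero singular values of $\Sigma_{12}$. Rotating $Z_1$ and $Z_2$ separately, we can write
$$W_1=\sum_{i=1}^mX_i^2+V_1,\qquad W_2=\sum_{i=1}^mY_i^2+V_2.\tag{5}$$
The pair $(X_i,Y_i)$ is normal with means $(a_i,b_i)$, unit variances and correlation $\rho_i$. Also, $V_1\sim\chi^2_{p-m}(\lambda_0)$ and $V_2\sim\chi^2_{q-m}(\nu_0)$, where a term with no coordinates is zero. The $m$ pairs, $V_1$ and $V_2$ are mutually independent.

Let $\Gamma_i$ be the covariance matrix of pair $i$, and define
$$n_i:=(a_i,b_i)\Gamma_i^{-1}(a_i,b_i)',\qquad \kappa_i:=a_i^2+b_i^2-n_i,\qquad \nu:=\|\mu_2\|^2.$$
By (3),
$$\sum_i\kappa_i=\lambda+\nu-\mu'\Sigma^{-1}\mu=\lambda-\lambda_a.\tag{6}$$
For one pair, drop the index and let $h=(h_1,h_2)':=\Gamma^{-1}(a,b)'$. Then
$$a=h_1+\rho h_2,\quad b=\rho h_1+h_2,\quad n=h_1^2+h_2^2+2\rho h_1h_2,\quad \kappa=\rho^2(h_1^2+h_2^2)+2\rho h_1h_2.\tag{7}$$

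### A.2 Proof of Theorem 1

For $s,t>0$, let $u=s/(1+s)$, $v=t/(1+t)$, $\bar u=1-u$ and $\bar v=1-v$. Let $\mathcal L$ be the set of finite functions of the form
$$(s,t)\mapsto\int e^{-(sx+ty)/2}\,\pi(dx,dy),$$
where $\pi$ is a positive measure on $[0,\infty)^2$. This set is closed under sums and products, and under positive series and mixtures that converge.

It contains the nonnegative constants and $1/t$. It also contains the chi-squared transforms $\bar u^{k/2}$ and $\bar v^{k/2}$ for $k\in\mathbb N$. Hence it contains $e^{-cu}=e^{-c}e^{c\bar u}$ and $e^{-cv}$ for $c\ge0$.

**Step 1: the transform of one pair.** Define
$$D:=(1+s)(1+t)-\rho^2st=\frac{1-\rho^2uv}{\bar u\bar v}$$
and
$$Q:=h'\big(\Gamma^{-1}+\mathrm{diag}(s,t)\big)^{-1}h=\frac{h_1^2[1+(1-\rho^2)t]+h_2^2[1+(1-\rho^2)s]+2\rho h_1h_2}{D}.$$
For $\zeta\sim\mathcal N(0,\Gamma)$ and $\epsilon\in\mathbb R$, completing the square gives
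$$E\big[e^{\epsilon h'\zeta}e^{-(s\zeta_1^2+t\zeta_2^2)/2}\big]=D^{-1/2}e^{\epsilon^2Q/2}.$$
The likelihood ratio of $(X,Y)$ with respect to $\zeta$ is $e^{h'\zeta-n/2}$. So the transform of $(X^2,Y^2)$ is $D^{-1/2}e^{(Q-n)/2}$.

Comparing the coefficients of $\epsilon^{2k}$ shows that $D^{-1/2}Q^k$ is a positive multiple of $E[(h'\zeta)^{2k}e^{-(s\zeta_1^2+t\zeta_2^2)/2}]$. It therefore belongs to $\mathcal L$ for every $k\ge0$. Summing over $k$, both $D^{-1/2}e^{\tau Q/2}$ and $D^{-1/2}Qe^{\tau Q/2}$ belong to $\mathcal L$ for all $\tau\ge0$.

**Step 2: an identity.** Since $\bar v[1+(1-\rho^2)t]=1-\rho^2v$, and similarly in $s$,
$$(1-\rho^2uv)Q=h_1^2(1-u)(1-\rho^2v)+h_2^2(1-v)(1-\rho^2u)+2\rho h_1h_2(1-u)(1-v).$$
By (7), the right-hand side equals $n-a^2u-b^2v+\kappa uv$. Hence
$$Q-n+a^2u+b^2v=uv\,(\kappa+\rho^2Q).\tag{8}$$

**Step 3: comparison with an independent pair.** Let $\lambda^*:=\max(\lambda,\lambda_a)$. By (5) and Step 1, the transform of $(W_1,W_2)$ is $L_1=C_1e^{\Psi_1}$, where
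$$C_1:=\bar u^{(p-m)/2}\bar v^{(q-m)/2}\prod_iD_i^{-1/2},\qquad 2\Psi_1:=\sum_i(Q_i-n_i)-\lambda_0u-\nu_0v.$$
The transform of an independent pair $(\chi^2_p(\lambda^*),\chi^2_q(\nu))$ is $L_0=C_0e^{\Psi_0}$, where
$$C_0:=\bar u^{p/2}\bar v^{q/2},\qquad 2\Psi_0:=-\lambda^*u-\nu v.$$
By (8) and (6),
$$\begin{aligned}2(\Psi_1-\Psi_0)&=uv\Big(\lambda-\lambda_a+\sum_i\rho_i^2Q_i\Big)+(\lambda^*-\lambda)u\\&=uv\Big(\lambda^*-\lambda_a+\sum_i\rho_i^2Q_i\Big)+(\lambda^*-\lambda)u\bar v.\end{aligned}$$
Using $u=s\bar u$ and $v=t\bar v$, we obtain
$$\frac{C_1(e^{\Psi_1}-e^{\Psi_0})}{st}=\frac{\bar u\bar v}2\int_0^1\Big[\lambda^*-\lambda_a+\frac{\lambda^*-\lambda}{t}+\sum_i\rho_i^2Q_i\Big]C_1e^{\tau\Psi_1}e^{(1-\tau)\Psi_0}\,d\tau.\tag{9}$$
By Step 1, $C_1e^{\tau\Psi_1}$ and each $Q_iC_1e^{\tau\Psi_1}$ belong to $\mathcal L$. So do $e^{(1-\tau)\Psi_0}$, $\bar u\bar v$ and $1/t$. Since $\lambda^*-\lambda_a\ge0$ and $\lambda^*-\lambda\ge0$, the function (9) belongs to $\mathcal L$.

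Next, define $D_{i,\tau}$ and $C_\tau$ by replacing each $\rho_i^2$ with $\tau\rho_i^2$ in $D_i$ and $C_1$. This agrees with the definition of $C_0$ at $\tau=0$. Differentiating in $\tau$,
$$\frac{(C_1-C_0)e^{\Psi_0}}{st}=\frac{e^{\Psi_0}}2\int_0^1C_\tau\sum_i\rho_i^2D_{i,\tau}^{-1}\,d\tau.\tag{10}$$
Step 1 with correlation $\sqrt\tau\rho_i$ gives $D_{i,\tau}^{-1/2}\in\mathcal L$. So (10) also belongs to $\mathcal L$.

**Step 4: conclusion.** Adding (9) and (10) shows that $(L_1-L_0)/(st)\in\mathcal L$. Let $F_1$ and $F_0$ be the joint distribution functions corresponding to $L_1$ and $L_0$. By Fubini's theorem,
$$\int_0^\infty\!\!\int_0^\infty e^{-(sx+ty)/2}(F_1-F_0)(x,y)\,dx\,dy=\frac{4(L_1-L_0)}{st}.$$
By uniqueness of Laplace transforms, $(F_1-F_0)\,dx\,dy$ is a positive measure. Both functions are continuous, so $F_1\ge F_0$ everywhere. Finally, $F_0(x,y)=\min(\mathrm{UC},\mathrm{AC})\,P(W_2\le y)$. ∎

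### A.3 Proof of Corollary 1

Replacing $\mu$ by $M\mu$ multiplies both $\lambda$ and $\lambda_a$ by $M^2$. Point 1 thus follows from Theorem 1.

For Point 2, the log density of $\mathcal N(M\mu,\Sigma)$ equals $-M^2\mu'\Sigma^{-1}\mu/2+O(M)$, uniformly on compact sets. The analogous expansions hold for the two marginals. By (3),
$$\log\mathrm{CC}_M=-M^2\lambda_a/2+O(M),\qquad \log\mathrm{UC}_M=-M^2\lambda/2+O(M).\qquad∎$$

### A.4 Proof of Theorem 2

Let $\sigma^2:=1-\rho^2$ and $\ell:=-\log\sigma^2$. As $x,y\to0$, $\mathrm{CC}/\mathrm{UC}$ tends to the ratio at the origin of the joint density to the product of the marginal densities. By (3), this ratio is $e^{(\ell+\lambda-\lambda_a)/2}$. Necessity follows.

For sufficiency, let $(X,Y)$ be normal with means $(a,b)$, unit variances and correlation $\varrho=\pm\rho$. In the rest of this proof, $x$ and $y$ are thresholds for absolute values. Define $a_0:=a-\varrho b$, $b_0:=b-\varrho a$, and
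$$\Delta(x,y):=P(|X|\le x,|Y|\le y)-P(|X|\le x)P(|Y|\le y),$$
$$2g:=\ell+\kappa=\ell+a^2-\frac{a_0^2}{\sigma^2}=\ell+b^2-\frac{b_0^2}{\sigma^2}.\tag{11}$$
By (6), the condition of the theorem is $g\ge0$.

It suffices to show that $g\ge0$ implies $\Delta\ge0$. The theorem then follows from (5), by conditioning on $(V_1,V_2)$ and using their independence. Below, $\phi$ is the standard normal density and $N$ is a standard normal variable.

**Step 1: if $g\ge0$, then $P(|Y|\le y\mid X=0)>P(|Y|\le y)$ for all $y>0$.**

Given $X=0$, $Y$ is $\mathcal N(b_0,\sigma^2)$. The ratio of the conditional to the unconditional density of $|Y|$ is
$$\Lambda(t)=e^{g}\,e^{-\rho^2t^2/(2\sigma^2)}\,\frac{\cosh(b_0t/\sigma^2)}{\cosh(bt)}.$$
It satisfies
$$\frac{(\log\Lambda)'(t)}t=-\frac{\rho^2}{\sigma^2}+\int_{|b|}^{|b_0|/\sigma^2}\Big[\frac{\tanh(zt)}t+\frac z{\cosh^2(zt)}\Big]dz.$$
If $|b_0|/\sigma^2\le|b|$, this expression is negative. Otherwise it is strictly decreasing in $t$, with a negative limit. So $\Lambda$ strictly increases up to some $t_0\ge0$ and then strictly decreases to zero.

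Since $\Lambda(0)\ge1$ and $\Lambda$ is a ratio of probability densities, there is a $t_1>0$ such that $\Lambda>1$ on $(0,t_1)$ and $\Lambda<1$ on $(t_1,\infty)$. The claim follows.

**Step 2: if $g\ge0$, and either $aa_0\le0$ or $\rho y\le|a_0|$, then $\Delta(x,y)\ge0$ for all $x$.**

Replacing $X$ by $-X$ if needed, assume that $a_0\ge0$ and, in the first case, that $a\le0$. Write $X=H+\sigma N$, where $H:=a_0+\varrho Y\sim\mathcal N(a,\rho^2)$ is independent of $N$. Then $|Y|\le y$ if and only if $H\in J:=[a_0-\rho y,\ a_0+\rho y]$.

Let $c:=P(H\in J)$ and let $f_H$ be the density of $H$. For $\eta>0$, define
$$S(\eta):=f_H(\eta)\,[1_J(\eta)-c]+f_H(-\eta)\,[1_J(-\eta)-c].$$
Then $\Delta(x,y)=\int_0^\infty P(|\eta+\sigma N|\le x)S(\eta)\,d\eta$. Hence $\partial_x\Delta$ has the sign of
$$G(x):=\int_0^\infty\cosh(x\eta/\sigma^2)\,e^{-\eta^2/(2\sigma^2)}S(\eta)\,d\eta .$$
Step 1 gives $G(0)>0$.

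I claim that $\{S>0\}$ is a bounded interval. Since $a_0\ge0$, $-\eta\in J$ implies $\eta\in J$. So there are three regions:

- where both $\eta$ and $-\eta$ lie in $J$, $S$ is positive;
- where only $\eta$ does, $S$ has the sign of the monotone function $(1-c)e^{2a\eta/\rho^2}-c$;
- where neither does, $S$ is negative.

If $\rho y\le a_0$, the first region is empty and the second is an interval. Otherwise $a\le0$, so the monotone function is nonincreasing, and the three regions occur in the order listed. The claim holds in both cases. Let $\eta_1<\eta_2$ be the endpoints of $\{S>0\}$; they are distinct because $G(0)>0$.

The rest is a variation-diminishing argument (Karlin, 1968). Take $0<x_1<x_2$, and view $\cosh(x_1\eta/\sigma^2)$ as a function of $z=\cosh(x_2\eta/\sigma^2)\ge1$. It equals one at $z=1$. Its slope,
$$\frac{x_1\sinh(x_1\eta/\sigma^2)}{x_2\sinh(x_2\eta/\sigma^2)},$$
lies in $(0,1)$ and is decreasing, so the function is concave. Its chord $c_0+c_2z$ through the points corresponding to $\eta_1$ and $\eta_2$ therefore has $0<c_2<1$ and $c_0\ge1-c_2>0$.

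The function lies above this chord on $[\eta_1,\eta_2]$ and below it elsewhere. Integrating against $e^{-\eta^2/(2\sigma^2)}S(\eta)$ gives
$$G(x_1)\ge c_0G(0)+c_2G(x_2).$$
Thus $G(x_2)\ge0$ implies $G(x_1)>0$, so $\Delta(\cdot,y)$ first increases and then decreases. It vanishes at $0$ and at $\infty$, and is therefore nonnegative.

**Step 3: reduction to a constrained minimum.**

By Step 2 and its version with $X$ and $Y$ exchanged, we may assume $aa_0>0$ and $bb_0>0$. After changes of sign, $a,b,a_0,b_0>0$.

If $\varrho=\rho$, then $h=(a_0,b_0)'/\sigma^2$ has positive entries, so $\kappa>0$ by (7). Theorem 1 then gives $\Delta\ge0$.

It remains to treat $\varrho=-\rho$ with $a,b\ge0$. There, $g\ge0$ is equivalent to
$$2\rho ab+\rho^2(a^2+b^2)\le\sigma^2\ell.$$
This implies $a^2+b^2\le\sigma^2\ell/\rho^2\le1$, and it forces $a,b\to0$ as $\rho\to1$.

Regard $\Delta$ as a function of $(x,y,a,b,\rho)$ on this constraint set. It extends continuously to the closure of the set in $[0,\infty]^2\times[0,1]^3$. It is zero if $\rho=0$, or if $x$ or $y$ belongs to $\{0,\infty\}$. It is nonnegative if $\rho=1$, because then $|X|=|Y|$.

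Suppose that $\Delta$ is negative somewhere on the constraint set. It then attains a negative minimum at a point with $0<x,y<\infty$ and $0<\rho<1$. At that point, let
$$A:=\frac{a_0}\sigma,\qquad B:=\frac{b_0}\sigma,\qquad w:=\frac{\rho y}\sigma,\qquad \xi:=\frac x\sigma.$$
By symmetry, assume $A\le B$. Step 2 implies $a>0$, $b>0$ and $w>A>0$.

**Step 4: first-order conditions.**

Let $\psi(t):=P(|t+N|\le\xi)$ and
$$k(t):=-\psi'(t)=\phi(t-\xi)-\phi(t+\xi),$$
which is positive for $t>0$. Define
$$I:=\int_{w-A}^{w+A}k(t)\,dt>0,\qquad K:=k(w-A)+k(w+A)>0.$$
The densities of $Y$ at $\pm y$ are $\phi_\pm:=\phi(y\mp b)$, and $\phi_+>\phi_-$. Also,
$$p_\pm:=P(|X|\le x\mid Y=\pm y)=\psi(w\mp A),$$
so that $p_+-p_-=I$. With $\bar p:=P(|X|\le x)$,
$$\partial_y\Delta=\phi_+(p_+-\bar p)+\phi_-(p_--\bar p),\qquad \partial_b\Delta=-\phi_+(p_+-\bar p)+\phi_-(p_--\bar p).$$
At the minimum, $\partial_y\Delta=0$. Eliminating $\bar p$,
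$$0<-\partial_b\Delta=\frac{2\phi_+\phi_-}{\phi_++\phi_-}\,I<2\phi_-I.\tag{12}$$

The joint density $f$ satisfies Plackett's (1954) identity $\partial_\varrho f=\partial_1\partial_2f$. As $\varrho=-\rho$,
$$\begin{aligned}\partial_\rho\Delta&=f(-x,y)-f(x,y)+f(x,-y)-f(-x,-y)\\&=\frac{\phi_+k(w-A)+\phi_-k(w+A)}\sigma\ \ge\ \frac{\phi_-K}\sigma.\end{aligned}\tag{13}$$

Since $\partial_b\Delta<0$, the constraint binds: $g=0$. Differentiating (11), with $a_0=a+\rho b$ and $b\sigma^2+\rho a_0=b_0$, gives
$$\partial_bg=-\frac{\rho A}\sigma\ne0,\qquad \partial_\rho g=\frac{\rho-AB}{\sigma^2}.$$
The Lagrange condition $\partial_\rho\Delta\,\partial_bg=\partial_b\Delta\,\partial_\rho g$ thus reads
$$\sigma A\,\partial_\rho\Delta=(-\partial_b\Delta)\,(1-AB/\rho).$$
By (12) and (13), this forces $1-AB/\rho>0$ and
$$AK<2(1-AB/\rho)\,I.\tag{14}$$

**Step 5: contradiction.**

Substituting $a=(A-\rho B)/\sigma$ in $g=0$ gives
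$$\frac{2AB}\rho=A^2+B^2+\frac{\sigma^2\ell}{\rho^2}.$$
The elementary inequality $\ell\ge2\rho^2/(2-\rho^2)$ is equivalent to $1-\sigma^2\ell/\rho^2\le\ell/2$. Moreover, $g=0$ gives $B^2=b^2+\ell\ge\ell$. Since $A\le B$,
$$2(1-AB/\rho)\le1-A^2-\frac{B^2}2\le1-\frac{3A^2}2.$$
So (14) yields
$$AK<(1-3A^2/2)\,I.\tag{15}$$

On the other hand, for $t\ge0$ we have $k(t)=\phi(t+\xi)(e^{2t\xi}-1)\ge2t\xi\,\phi(t+\xi)$. Therefore
$$k''(t)=[(t-\xi)^2-1]\,k(t)-4t\xi\,\phi(t+\xi)\ge-3k(t).$$
Integrating by parts twice, and using $w>A$,
$$I=AK-\frac12\int_{-A}^A(A^2-\tau^2)\,k''(w+\tau)\,d\tau\le AK+\frac{3A^2}2\,I.$$
This contradicts (15). Hence $\Delta\ge0$. ∎

### A.5 Proof of Theorem 3

If $\mathcal A$ is a ball, Theorem 1 applies. Suppose it is not, so that $q\ge2$.

The support function $h_{\mathcal A}(e):=\max_{z\in\mathcal A}e'z$ is convex, and so is differentiable almost everywhere. Wherever it is differentiable, the maximizer is unique and equals the gradient.

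Suppose the gradient were parallel to $e$ almost everywhere. The locally Lipschitz function $h_{\mathcal A}(e)/\|e\|$ would then have zero gradient almost everywhere on the connected set $\mathbb R^q\setminus\{0\}$. It would be constant, and $\mathcal A$ would be a ball. Hence there are orthogonal unit vectors $e$ and $d$ such that $e'z$ has a unique maximizer $z^*$ on $\mathcal A$, and $d'z^*>0$.

Choose $0<x<(d'z^*)^2$. Take $p=1$, $\Sigma_{12}=\rho d'$, $\mu_1=0$ and $\mu_2=Me$. Then $\lambda=\lambda_a=0$, and
$$Z_1=\rho\,d'Z_2+\sqrt{1-\rho^2}\,N,$$
with $N$ standard normal and independent of $Z_2$.

Given $Z_2\in\mathcal A$, the density of $Z_2$ is proportional to $e^{Me'z-\|z\|^2/2}\,1_{\mathcal A}(z)$. The set $\mathcal A$ is compact, and every neighborhood of $z^*$ meets it in a set of positive measure. So this conditional law converges to the point mass at $z^*$ as $M\to\infty$. Therefore
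$$\lim_{\rho\to1}\lim_{M\to\infty}\mathrm{CC}_{\mathcal A}=\lim_{\rho\to1}P\Big(\big|\rho\,d'z^*+\sqrt{1-\rho^2}\,N\big|\le\sqrt x\Big)=0,$$
while $\mathrm{UC}=\mathrm{AC}=P(\chi^2_1\le x)>0$ throughout. ∎
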